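# How Much Risk Dominance Does Discounted Stochastic Fictitious Play Need?

Claude

*Autonomous unpublished manuscript*

Williams (2018) finds that discounted stochastic fictitious play selects the risk dominant equilibrium of a symmetric 2×2 coordination game. I determine how far this conclusion extends when the gain and the payoff noise are sufficiently small. For two-player games with identical payoffs and at most $N$ actions, let $p_N$ be the threshold below which every $p$-dominant equilibrium is selected. I show that $p_N$ is of order $\sqrt{\log N/N}$ under logit shocks, and of order $\log N/N$ under normal shocks. In each case I prove a selection theorem and construct games which match it up to a constant factor. In these games the long run probability of a neighborhood of the $p$-dominant equilibrium is exponentially small, although that equilibrium is also the unique efficient outcome. Without identical payoffs, no positive $p$ suffices even with three actions.

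## 1. INTRODUCTION

Many theories of equilibrium selection agree on risk dominance in 2×2 games and disagree in larger games. The usual way to restore agreement is to ask for a stronger form of dominance. Following Morris, Rob, and Shin (1995), an equilibrium is $p$-dominant if each player's action is the best response whenever the opponent's has probability at least $p$. With uniform mistakes, 1/2-dominance implies stochastic stability in symmetric games of any size (Maruta, 1997; Ellison, 2000). When the players have identical payoffs, a 1/2-dominant equilibrium maximizes the potential, so log-linear learning selects it too (Blume, 1993, 1997).

In this paper I ask what takes the place of 1/2 in the model of Williams (2018). There two players respond to exponentially discounted averages of past play, and their payoffs are hit by extreme value (logit) or normal shocks. Williams obtains risk dominance for symmetric 2×2 games with two stable equilibria. He also studies a 3×3 game numerically, and there both shock distributions favor the efficient equilibrium.

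No constant takes the place of 1/2, even in partnership games, where payoffs are identical. Nevertheless, in partnership games of a given size enough dominance does guarantee selection. With at most $N$ actions and small noise, the critical $p$ has order $\sqrt{\log N/N}$ for logit shocks and $\log N/N$ for normal shocks. Thus the two distributions, which behave alike in Williams's examples, have polynomially different thresholds.

The two thresholds have different sources. Under logit shocks, lowering the common payoff costs at least the amount by which it is lowered. But discounting makes a joint departure from a convention cheaper than a unilateral one, and this can drive beliefs down a long staircase of equilibria. Under normal shocks the cost of a mistake is quadratic, so beliefs can descend almost freely along a long path of approximate equilibria. What limits that descent is that $p$-dominance forces the game to supply new actions as payoffs fall.

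The closest results concern other adjustment processes. Peski (2010) gives generalized risk dominance conditions for asymmetric dynamics. Alós-Ferrer and Netzer (2010) show that logit selection depends on the revision process and can miss the potential maximizer. For large populations with logit choice, Sandholm and Staudigl (2016) solve transition problems with three actions, and Hwang and Rey-Bellet (2018) solve exit problems with any number of actions under a bandwagon condition. Dokumacı and Sandholm (2011) compute the costs of mistakes under probit choice. Aurell and Karreskog (2020) study a sampling model with discounted beliefs and show that it concentrates on minimal curb sets. I know of no earlier determination of either threshold.

My methods build on Freidlin and Wentzell (1998), and the step-by-step comparison in the logit example is the idea behind Ellison's (2000) modified coradius. I prove the probabilistic estimates directly, because the games below can have continua of equilibria.

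Section 2 presents the model and the main result. Section 3 relates the invariant distribution to the costs of paths. Section 4 proves the selection theorems, and Section 5 gives the matching examples. Section 6 concludes. The remaining proofs are in Appendix A.

## 2. DISCOUNTED STOCHASTIC FICTITIOUS PLAY

Two players each have at most $N$ actions. The state is $\theta=(x,y)$, where $x$ is the belief about the row player and $y$ is the belief about the column player. In each period, each player chooses an action to maximize its expected payoff plus a shock. The shocks are independent across actions, players, and dates. If $(i,j)$ is played, then

$$x_{t+1}=(1-\varepsilon)x_t+\varepsilon e_i,\qquad y_{t+1}=(1-\varepsilon)y_t+\varepsilon e_j,$$

where $\varepsilon\in(0,1)$ is the gain and $e_i$ is a unit vector.

In the *logit case*, choice probabilities are proportional to $\exp(\beta\times\text{expected payoff})$. In the *normal case*, the shocks are normal with mean zero and variance $1/\beta$. The chain is Feller on a compact space, so it has an invariant distribution. Everything below applies to every invariant distribution $\mu$.

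Each player has an action labeled 0, and $\theta^0=(e_0,e_0)$. I call $\theta^0$ **$p$-dominant** if 0 is each player's unique best response to every belief which gives 0 probability at least $p$. In a **partnership game** both players receive $A_{ij}$ at $(i,j)$.

**Definition 2.1.** The state $\theta^0$ is **selected** if for every neighborhood $O$ of $\theta^0$ there are $c,\beta_0,\varepsilon_0>0$ such that
$$\mu(O^c)\le e^{-c\beta/\varepsilon}\quad\text{whenever }\beta\ge\beta_0,\ \varepsilon\le\varepsilon_0.$$
It is **rejected** if such a bound holds for $\mu(O)$ for some neighborhood $O$.

Both notions cover the limit studied by Williams, in which $\varepsilon\to0$ with the noise held fixed, provided that the noise is small enough for the game at hand.

Let $p_N$ be the supremum of those $p\le1/2$ for which $\theta^0$ is selected in every partnership game with at most $N$ actions per player in which it is $p$-dominant.

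**Theorem 2.1.** *There is an absolute constant $C$ such that, for all large $N$,*

$$(1-o(1))\sqrt{\frac{\log N}{N}}\le p_N\le C\sqrt{\frac{\log N}{N}}\qquad\textit{in the logit case},$$

$$\frac{\log N}{200N}\le p_N\le C\,\frac{\log N}{N}\qquad\textit{in the normal case}.$$

*The upper bounds are witnessed by games in which $\theta^0$ is rejected.*

## 3. ESCAPE AND STOCHASTIC STABILITY

### 3.1. The Cost of a Path

The *regret* $\rho_i$ of row $i$ is the best expected payoff against $y$ less that of row $i$. Define $\rho'_j$ similarly for columns. Regrets are convex and Lipschitz in beliefs. The probability $G$ of choosing an action with regret $\rho$ satisfies

$$K^{-1}e^{-\beta c_+(\rho)}\le G\le e^{-\beta c_-(\rho)},\tag{1}$$

where $K$ depends only on $N$. In the logit case $c_\pm(\rho)=\rho$. In the normal case $c_-(\rho)=\rho^2/4$ and $c_+(\rho)=\rho^2$. For the normal upper bound, compare the action with a best response. For the lower bound, let its own shock exceed $\rho$ and all other shocks be negative.

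A *path* solves
$$\dot x=u-x,\qquad \dot y=v-y,$$
where the controls $u(t),v(t)$ are measurable mixed actions. Its lower and upper costs are

$$S_\pm=\int\Big[\sum_i u_ic_\pm(\rho_i)+\sum_jv_jc_\pm(\rho'_j)\Big]dt.$$

Let $V(\theta,\theta')$ be the limit, as $\eta\downarrow0$, of the infimum of $S_+$ over paths from $\theta$ to within $\eta$ of $\theta'$. This function is lower semicontinuous in $\theta'$.

Paths with the same controls approach each other at rate $e^{-t}$. Their costs therefore differ by at most a constant times their initial distance. It follows that $V$ satisfies the triangle inequality.

### 3.2. The Invariant Distribution

The two lemmas of this subsection hold in any two-player game. Put $h=-\log(1-\varepsilon)$ and $\nu=\beta/h$. Topological terms are relative to the state space.

**Lemma 3.1.** *Every sequence of invariant distributions with $\varepsilon\to0$ and $\beta\to\infty$ has a subsequence with a lower semicontinuous **rate function** $W\ge0$. That is, for open $O$ and closed $F$,*
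$$\liminf\nu^{-1}\log\mu(O)\ge-\inf_OW,\qquad \limsup\nu^{-1}\log\mu(F)\le-\inf_FW.$$
*Every rate function satisfies*
$$W(\theta')\le W(\theta)+V(\theta,\theta').\tag{2}$$
*If every rate function is positive away from $\theta^0$, then $\theta^0$ is selected. If every rate function is positive at $\theta^0$, then $\theta^0$ is rejected.*

Call a closed set $\Omega$ a **well** with **core** $\mathcal N$ if two conditions hold. First, $\mathcal N$ is a nonempty compact subset of the interior of $\Omega$. Second, each compact subset of $\Omega\setminus\mathcal N$ has a neighborhood in which the infimal cost $S_-$ of remaining for time $T$ tends to infinity with $T$. For $E\in\mathcal N$, define the escape cost

$$\Gamma(E)=\liminf_{\theta\to E}\ \inf\{S_-:\text{ the path starts at }\theta\text{ and leaves }\Omega\}.$$

The next lemma expresses the fact that a stationary process leaves a well as often as it enters it.

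**Lemma 3.2.** *For a well $\Omega$, a state $\theta\notin\Omega$, and $E'\in\mathcal N$,*
$$W(\theta)+V(\theta,E')\ge\inf_{E\in\mathcal N}\,[W(E)+\Gamma(E)].\tag{3}$$

One special case will be used twice. Suppose that action $\tau$ beats every other action by at least $g>0$, for both players, throughout $\Omega=\{x_\tau,y_\tau\ge1-\eta\}$. Since
$$\int(1-u_\tau)\,dt=\int(1-x_\tau)\,dt+x_\tau(0)-x_\tau(T),$$
and likewise for $y$, the set $\Omega$ is a well with core $\{\theta^\tau\}$, where $\theta^\tau=(e_\tau,e_\tau)$. Its escape cost is at least $\eta c_-(g)$. Hence

$$W(\theta)\ge\eta\,c_-(g)-V(\theta,\theta^\tau)\qquad(\theta\notin\Omega).\tag{4}$$

### 3.3. Partnership Games

In a partnership game, normalize $A_{00}=0$. Define the *depth* and the *total regret* of a state by
$$d=-x^{\mathsf T}Ay,\qquad R=x\cdot\rho+y\cdot\rho'.$$
The Nash equilibria are the zeros of $R\ge0$. Differentiating $d$ along a path gives
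$$u\cdot\rho+v\cdot\rho'=R+\dot d.$$
Using Jensen's inequality in the normal case, we obtain

$$S_\pm=\int(R+\dot d)\,dt\quad\text{(logit)},\qquad S_-\ge\frac18\int(R+\dot d)^2dt\quad\text{(normal)}.\tag{5}$$

**Lemma 3.3.** *In a partnership game:*

*(i) The Nash equilibria have finitely many depths. The pure equilibria have at most $N$ depths.*

*(ii) If a closed set contains Nash equilibria, all in its interior, then it is a well with those equilibria as its core.*

*(iii) For every $\theta$ there is a pure equilibrium $P$ with $V(\theta,P)=0$ and $d(P)\le d(\theta)$.*

*(iv) Suppose $\theta^0$ is $p$-dominant with $p<1/2$. Then $d>0$ away from $\theta^0$. In the logit case,*
$$V(\theta,\theta^0)\le\alpha\,d(\theta),\qquad \alpha=\frac{p^2}{(1-p)(1-2p)}.$$
*In the normal case, if $p\le1/100$, then $V(\theta,\theta^0)\le2p^3d(\theta)^2$.*

## 4. STOCHASTIC STABILITY IN PARTNERSHIP GAMES

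Throughout this section $\theta^0$ is $p$-dominant in a partnership game, with $p<1/2$.

To prove selection it is enough to show that $W(P)>0$ for each pure equilibrium $P\ne\theta^0$. To see this, suppose that then $W(\theta)=0$ with $\theta\ne\theta^0$. By (2) and Lemma 3.3(iii), $V(\theta,\theta^0)=0$. Choose $s>0$ below both $d(\theta)$ and every positive equilibrium depth. The well $\{d\le s\}$ has core $\{\theta^0\}$. Its escape cost is positive by (5), because $R$ is bounded away from zero on $\{s/2\le d\le s\}$ and $(R+\dot d)^2\ge4R\max(\dot d,0)$. This contradicts (3).

### 4.1. The Logit Case

**Theorem 4.1.** *In the logit case, $\theta^0$ is selected if $\alpha(1+\alpha)^{N-2}<1$.*

For example, 1/3-dominance suffices in every 3×3 partnership game.

*Proof.* Let $0=z_0<z_1<\dots<z_n$ be the depths of the pure equilibria, so that $n\le N-1$. Let $w_k$ be the minimum of $W$ over all Nash equilibria of depth $z_k$. For $t>0$ put
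$$\phi(t)=\min\{W(E)-d(E):E\text{ is Nash},\ d(E)<t\}.$$
Apply (3) to $\{d\le s\}$, with $s$ just below $t$. By (5), $\Gamma(E)\ge s-d(E)$. Letting $s\uparrow t$ gives

$$W(\theta)+V(\theta,E')\ge t+\phi(t)\quad\text{if }E'\text{ is Nash and }d(E')<t\le d(\theta).\tag{6}$$

If an equilibrium $E$ has depth $t\notin\{z_0,\dots,z_n\}$, then (6) and Lemma 3.3(iii) give $W(E)-t\ge\phi(t)$. Such equilibria can therefore be omitted from the definition of $\phi$, so that
$$\phi(z_k)=\min_{j<k}(w_j-z_j).$$
Set $m_k=\max_{1\le j\le k}[z_j+\phi(z_j)]$. Taking $E'=\theta^0$ in (6) and using Lemma 3.3(iv),
$$w_k\ge m_k-\alpha z_k.\tag{7}$$

I claim that $m_k\ge(1+\alpha)^{1-k}z_k$. Let $j<k$ attain $\phi(z_k)$. If $j=0$, then $m_k\ge z_k$. Otherwise $m_k\ge m_j$, and (7) gives $m_k\ge m_j+z_k-(1+\alpha)z_j$. By induction,

$$m_k\ge(1+\alpha)^{-j}(1+\alpha)z_j+\big[z_k-(1+\alpha)z_j\big]_+\ge(1+\alpha)^{-j}z_k.$$

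This proves the claim. Now (7) gives $w_k\ge[(1+\alpha)^{2-N}-\alpha]z_k>0$ for $k\ge1$. ∎

### 4.2. The Normal Case

**Theorem 4.2.** *There is an absolute constant $p_0>0$ such that, in the normal case, $\theta^0$ is selected whenever $p\le p_0$ and*
$$N\le\frac{\log(1/p)}{130p}.$$

*Proof.* Take $p_0\le1/100$. Put $a_i=-A_{i0}$, $a'_j=-A_{0j}$, and $q=p/(1-p)$. I first show that approximate equilibria occur only near the depths $a_i$:

$$\min_i|d-a_i|\le2R+5pd.\tag{8}$$

The two players' dominance conditions give
$$-A_{ij}\ge\max(a'_j-qa_i,\ a_i-qa'_j)\ge(1-q)\frac{a_i+a'_j}{2}+\frac{|a_i-a'_j|}{2}.$$
Let $\bar a=(x\cdot a+y\cdot a')/2$ and $s=\sum x_iy_j|a_i-a'_j|$. Averaging gives $d\ge(1-q)\bar a+s/2$. Deviations to action 0 give $R\ge2(d-\bar a)$. Therefore
$$d-R/2\le\bar a\le\frac d{1-q},\qquad s\le2qd+R.$$
Some row has $|a_i-y\cdot a'|\le s$, and $|y\cdot a'-\bar a|\le s/2$. For this row,
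$$|d-a_i|\le2R+3qd+\frac{qd}{1-q},$$
which proves (8).

Now let $P$ be a pure equilibrium of depth $D>0$. The range $[p^{1/4}D,D]$ contains at least $\log(1/p)/(120p)-1$ disjoint intervals of the form $(t,(1+30p)t)$. For small $p_0$ this number exceeds $N$, so one of the intervals contains no $a_i$. On its middle third, $(1+10p)t\le d\le(1+20p)t$, inequality (8) gives $R\ge2pt$.

Thus $\{d\le(1+20p)t\}$ is a well. Every escape from its core crosses the middle third, where the cost rate is at least $(R+\dot d)^2/8\ge pt\,\dot d$. The escape cost is therefore at least $10p^2t^2$. By (3) and Lemma 3.3(iv),
$$W(P)\ge10p^{5/2}D^2-2p^3D^2>0.\qquad∎$$

## 5. EXAMPLES

### 5.1. A 3×3 Game Without Common Interests

I first explain the restriction to partnership games.

**Example 5.1.** Fix $p\in(0,1/2]$. Consider the symmetric game in which a player's own payoffs are:

| | 0 | 1 | 2 |
|---|---|---|---|
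| **0** | $0$ | $0$ | $0$ |
| **1** | $-\delta$ | $0$ | $-1$ |
| **2** | $-1$ | $p/2$ | $p/2$ |

For every $\delta>0$, the state $\theta^0$ is $p$-dominant. Let both players play 1 until the weight on 0 falls to $p/(2+p)$, and then play 2. The first phase has regret at most $\delta$, and the second is free. So the cost of reaching $(2,2)$ tends to zero with $\delta$. Near $(2,2)$, action 2 has a margin which is independent of $\delta$. By (4), $\theta^0$ is rejected for small $\delta$ under either shock distribution.

The remaining examples are partnership games with $A_{00}=0$, $A_{i0}=-a_i<0$, and $A_{0j}=-a'_j<0$ for $i,j\neq0$. In such a game $\theta^0$ is $p$-dominant if

$$\max(a_i,a'_j)+A_{ij}<p\min(a_i,a'_j)\qquad(i,j\ne0).\tag{9}$$

### 5.2. A Staircase for Logit Shocks

**Example 5.2.** Fix $0<p\le1/100$ and put
$$\gamma=p^2/1000,\qquad D_k=(1+\gamma)^{k-1},\qquad\Delta_k=10\gamma D_k.$$
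Let $n$ be the first index with $D_n\ge1/\gamma$. Stage $k\in\{1,\dots,n\}$ has rows $g_k,h_k,l_k$ and columns $h_k,l_k$. Each player also has the actions $0$ and $*$. For a large number $M$, the common payoffs are:

| Profiles | Payoff |
|---|---|
| $(0,0)$ | $0$ |
| $0$ against an action of stage $k$, in either order | $-(1+p/2)D_k$ |
| $(g_k,h_k)$, $(h_k,h_k)$ | $-D_k$ |
| $(h_k,l_k)$, $(l_k,h_k)$, $(l_k,l_k)$, and $(g_{k+1},l_k)$ if $k<n$ | $-D_k-\Delta_k$ |
| $(h_k,*)$, $(*,h_k)$ | $-M^2$ |
| all others | $-M$ |

**Theorem 5.1.** *Example 5.2 has $O(p^{-2}\log(1/p))$ actions. For large $M$, the state $\theta^0$ is $p$-dominant and is rejected in the logit case.*

The proof is in Appendix A.3. The idea is that the players can move from $(h_k,h_k)$ to the next stage together, at a cost of about $\frac32\Delta_k$. A move to the previous stage lowers payoffs by only about $0.9\Delta_k$, but the column player must make it alone. This costs $1+\log2$ per unit of payoff, and $0.9(1+\log2)>3/2$. So the cheapest escape from each stage before the last leads to a worse stage, which is harder to escape.

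### 5.3. A Long Valley for Normal Shocks

**Theorem 5.2.** *For every sufficiently small $p>0$, there is a symmetric partnership game with $O(p^{-1}\log(1/p))$ actions in which $\theta^0$ is $p$-dominant and is rejected in the normal case.*

The game is constructed in Appendix A.4. It has a path of approximate equilibria which descends from depth at most $p^2$ to depth 1 at a total cost of $o(p^3)$. The path leads to a strict equilibrium whose escape cost is at least a constant times $p^3$.

To make the descent so cheap, I fold each step repeatedly with the tent map, in the spirit of the exponentially long paths of Klee and Minty (1972). Each fold needs auxiliary actions, and $p$-dominance limits the range of depths over which an action is useful. The higher folds carry little probability, however, and so their actions can be shared among many steps. This keeps the average number of actions per step bounded.

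*Proof of Theorem 2.1.* In Theorem 4.1 choose $p$ so that $\alpha=(\log N-\log\log N)/N$. Then $\alpha e^{\alpha N}<1$ and $p\sim\sqrt{\log N/N}$. In Theorem 4.2 take $p=\log N/(200N)$. These give the lower bounds.

For a large enough $C$, the games of Theorems 5.1 and 5.2 have at most $N$ actions when $p=C\sqrt{\log N/N}$ and $p=C\log N/N$, respectively. Since $p$-dominance implies $p'$-dominance for all $p'>p$, the upper bounds follow. ∎

## 6. CONCLUSION

With small gain and small noise, the selection of the risk dominant equilibrium extends to large partnership games only under a dominance condition which tightens with the number of actions. I have found the order of this condition for both shock distributions considered by Williams (2018).

The leading constants remain open. The examples also use payoffs of very different magnitudes, and it would be useful to know which restrictions on payoffs restore a threshold that does not depend on $N$.

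## APPENDIX A: Proofs

### A.1. LARGE DEVIATIONS

Playing a pure profile for time $h$ reproduces one step of the learning rule exactly. Thus every sequence of action profiles defines a path. Fix $T<\infty$. By (1), a sequence of duration at most $T$ has probability between

$$e^{-\nu(S_++o(1))}\quad\text{and}\quad e^{-\nu(S_--o(1))},\tag{A.1}$$

uniformly in the sequence and the initial state. The errors are $O(Th+T/\beta)$. There are at most $N^{2T/h+2}=e^{o(\nu)}$ such sequences.

*Proof (Lemma 3.1).* Pass to a subsequence on which $\nu^{-1}\log\mu(O)$ converges in $[-\infty,0]$ for every $O$ in a countable base. Let $W(\theta)$ be the supremum of the negatives of these limits over base sets containing $\theta$. Lower semicontinuity and the bound for open sets are immediate. The bound for closed sets follows by taking finite covers.

For (2), take a path from $\theta$ which ends near $\theta'$. Approximate its controls weakly by pure controls which are constant on intervals of length $h$. The states converge uniformly, and the costs converge because they are linear in the controls. Starting within $\eta$ of $\theta$ changes the endpoint and the cost by $O(\eta)$. So by (A.1), for any neighborhood $O$ of $\theta'$ and any $\eta>0$, there is $m=O(1/h)$ such that the stationary chain satisfies

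$$\Pr(|\theta_0-\theta|<\eta,\ \theta_m\in O)\ge e^{-\nu(W(\theta)+V(\theta,\theta')+O(\eta)+o(1))}.\tag{A.2}$$

The left side is at most $\mu(O)$, which proves (2).

If $\theta^0$ is not selected, there are an open neighborhood $O$ and a sequence along which $\nu^{-1}\log\mu(O^c)\to0$. A resulting rate function vanishes somewhere on $O^c$. If $\theta^0$ is not rejected, there is a sequence with $\nu^{-1}\log\mu(O_m)\to0$ for balls $O_m$ shrinking to $\theta^0$. A resulting rate function vanishes at $\theta^0$. ∎

*Proof (Lemma 3.2).* Fix a finite $\Lambda$ below the right side of (3). Cover $\mathcal N$ by finitely many open balls with closures in $\Omega$. Choose them so that, for each ball, the minimum of $W$ on its closure plus the infimal cost of leaving $\Omega$ from the ball exceeds $\Lambda$. Let $O$ be their union.

Consider the two-sided stationary chain. Say that an *exit* ends at a date if the state is in $\Omega^c$ and the previous visit to $O\cup\Omega^c$ was to $O$. Define an *entry* with the roles reversed. Entries and exits alternate, so by stationarity they have the same probability of ending at a given date.

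If an exit ends at date 0, there are two possibilities. Either it began in one of the balls at most $T/h$ periods earlier, or the chain has just spent about $T/h$ periods in $\Omega\setminus O$. For large $T$, both events have probability at most $e^{-\nu(\Lambda-o(1))}$. This follows from (A.1), the count of sequences, and the definition of a well.

On the other hand, take $\theta'=E'$ and $\eta$ small in (A.2). That event forces an entry to end at one of $m=e^{o(\nu)}$ dates. Comparing the two estimates gives $W(\theta)+V(\theta,E')\ge\Lambda$. ∎

### A.2. PARTNERSHIP GAMES

*Proof (Lemma 3.3).* (i) Two equilibria $(x,y)$ and $(x',y')$ with the same supports satisfy $x^{\mathsf T}Ay=x'^{\mathsf T}Ay=x'^{\mathsf T}Ay'$. The payoff of a pure equilibrium is the maximum of one of the rows.

(ii) Near a compact set without equilibria, $R\ge\eta$ for some $\eta>0$. Remaining there for time $T$ gives $\int(R+\dot d)\,dt\ge\eta T-O(1)$. Now use (5), with the Cauchy–Schwarz inequality in the normal case.

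(iii) From every state there is a path which uses only best responses. This is the standard existence theorem for upper semicontinuous differential inclusions with nonempty compact convex values (Aubin and Cellina, 1984). Such a path is free and has $\dot d=-R$. It therefore accumulates at a Nash equilibrium, whose depth is strictly smaller if the initial state is not Nash.

Let $(x,y)$ minimize $d$ on the compact set $Z=\{\theta':V(\theta,\theta')=0\}$, which contains $\theta$. Every such minimizer is Nash. Choose $i$ in the support of $x$ and apply the controls $(e_i,y)$. Depth stays constant, and the path is free for as long as it consists of equilibria.

If the path left the set of equilibria, we could reach nonequilibrium states of the same depth at arbitrarily small cost, and from them equilibria of smaller depth. By (i), compactness, and lower semicontinuity, $Z$ would contain a point of smaller depth. This is impossible, so $(e_i,y)$ is also a minimizer in $Z$. Repeat the argument for the column player.

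(iv) Let $(i,j)\ne(0,0)$ be a pure equilibrium of depth $D$. Then $i,j\ne0$. Put $r_1=A_{ij}-A_{0j}\ge0$ and $r_2=A_{ij}-A_{i0}\ge0$. Dominance gives
$$(1-p)r_1<p(D+r_2),\qquad(1-p)r_2<p(D+r_1).$$
Hence $r_1+r_2<2pD/(1-2p)$, and in particular $D>0$. Since every maximal entry of $A$ is an equilibrium, $(0,0)$ is the unique maximal entry.

Now let both players play 0, starting from $(i,j)$. When the weight on 0 is $s$, convexity bounds the two regrets by $r_1(1-s/p)_+$ and $r_2(1-s/p)_+$. Also $dt=ds/(1-s)$. The cost is thus at most
$$\frac{p(r_1+r_2)}{2(1-p)}\quad\text{(logit)},\qquad\frac{p(r_1+r_2)^2}{3(1-p)}\quad\text{(normal)}.$$
This proves the bounds at pure equilibria, and (iii) extends them to all states. ∎

### A.3. THE STAIRCASE

*Proof (Theorem 5.1).* The game has at most $3n+2$ actions per player, and $n=O(p^{-2}\log(1/p))$. Condition (9) holds for large $M$, because $(1+p/2)(1+\gamma)-1<p$. Write $H_k$ for the state $(h_k,h_k)$. In this proof, $o(1)$ refers to $M\to\infty$ with all other parameters fixed.

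**Step 1: Moving forward.** If both players play $h_1$ from $\theta^0$, each has regret at most $(1+p/2)e^{-t}$. Hence $V(\theta^0,H_1)\le3$. I claim that

$$V(H_k,H_{k+1})\le\tfrac32\Delta_k+o(1).\tag{A.3}$$

Use the following path, where $z$ denotes the common weight on $h_k$.

1. Both play $l_k$ until $z=1/2$. Each has regret $\Delta_kz$, so the total cost is $\Delta_k$.
2. Both play $*$ until its weight $\eta$ satisfies $(M^2-M)\eta=\Delta_kz$. This takes time $(1+o(1))\Delta_k/(2M^2)$, with regrets at most $M^2/2+M$. The cost is at most $\Delta_k/2+o(1)$.
3. Both play $l_k$. The ratio $\eta/z$ stays constant, so $l_k$ ties with $h_k$ and is a best response. The state tends to $(l_k,l_k)$ for free.
4. The row player plays $g_{k+1}$. The column player plays $l_k$ until $h_{k+1}$ ties with it, and then plays $h_{k+1}$. These are all best responses, and the state tends to $(g_{k+1},h_{k+1})$.
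5. From that state, playing $(h_{k+1},h_{k+1})$ is free.

The triangle inequality gives (A.3).

**Step 2: A region around stage $k$.** Fix $k$ and drop it from the notation. Write $l^-$ for column $l_{k-1}$, which is absent if $k=1$. Put
$$X=x_g+x_h,\qquad Y=y_h+y_{l^-},\qquad w=y_h+y_l.$$
For a small $\delta>0$, let
$$\Omega=\{XY\ge\delta,\ \ w\ge\delta,\ \ x_0\le p/8,\ \ y_0\le p/8,\ \ d\le D+2\Delta\}.$$

At a state in $\Omega$, let $I$ and $J$ be the sets of rows and columns with weight above $M^{-1/3}$. All payoffs are nonpositive and $d\le2D$. So for large $M$, the rectangle $I\times J$ contains no payoff of $-M$ or less. Moreover, $I$ meets $\{g,h\}$, and $J$ meets both $\{h,l^-\}$ and $\{h,l\}$. Inspecting the payoff table, $I\times J$ must be contained in one of

$$\{0,g\}\times\{0,l^-,h\},\qquad\{0,g,h,l\}\times\{0,h\},\qquad\{0,h,l\}\times\{0,h,l\}.\tag{A.4}$$

Let $\bar x,\bar y$ be the restrictions of $x,y$ to $I,J$. The remainders $x'=x-\bar x$ and $y'=y-\bar y$ have mass $o(1)$. They cannot be ignored, since they meet very large payoffs.

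**Step 3: Lower bounds on total regret.** Let $0\le q\le2\bar x$ have the same total mass as $\bar x$, and let $q'$ be related to $\bar y$ in the same way. Since $A\le0$ and $\max_i(Ay)_i\in[-d,0]$,
$$\max_i(Ay)_i\ge q^{\mathsf T}Ay-o(1)\ge q^{\mathsf T}A\bar y+2\bar x^{\mathsf T}Ay'-o(1).$$
The analogous inequality holds for columns. Also,
$$x^{\mathsf T}Ay\le\bar x^{\mathsf T}A\bar y+\bar x^{\mathsf T}Ay'+x'^{\mathsf T}A\bar y.$$
On combining these three inequalities the remainders cancel, leaving

$$R\ge(q-\bar x)^{\mathsf T}A\bar y+\bar x^{\mathsf T}A(q'-\bar y)-o(1).\tag{A.5}$$

Using $\bar x$ and $\bar y$ themselves as the deviations gives a second bound,

$$R\ge d+\bar x^{\mathsf T}A\bar y-o(1).\tag{A.6}$$

Put $\psi(s)=\min(s,1-s)$. Suppose that a class of rows in $I$, of mass $s$, beats the other rows in $I$ by at least $G$ against $\bar y$. We may shift mass $\psi(s)-o(1)$ into that class. This makes the first term of (A.5) at least $G\psi(s)-o(1)$. The same applies to columns.

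Within the rectangles (A.4), the following payoff gaps hold up to $o(1)$.

* Every nonzero action beats 0 by at least
$$D\big[(1-p/8)(p/2-12\gamma)-(p/8)(1+p/2)\big]\ge\Delta.$$
* Rows $g$ and $h$ beat row $l$ by $\Delta Y$. Column $h$ beats column $l$ by $\Delta X$.
* Column $h$ beats $l^-$ by at least
$$\gamma D_{k-1}\big[9(1-p/8)-(p/8)(1+p/2)\big]\ge0.89\Delta.$$

First apply (A.5) with the row class $\{g,h\}$ and the column class $\{h,l^-\}$. Then apply it with $q=\bar x$ and the column class $\{h,l\}$. Uniformly on $\Omega$, we obtain

$$R\ge\Delta\,[Y\psi(X)+X\psi(Y)]-o(1),\qquad R\ge0.89\Delta\,\psi(w)-o(1).\tag{A.7}$$

At a Nash equilibrium in $\Omega$, (A.7) forces $X,Y,w=1-o(1)$. Then (A.6) gives $d\le D+o(1)$. All these equilibria are therefore interior to $\Omega$, which is a well by Lemma 3.3(ii).

**Step 4: Lower bounds on depth.** We have
$$d-D\ge\sum_{I\times J}x_iy_j(-A_{ij}-D)-o(1).$$
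Up to $o(1)$, the profiles involving action 0 contribute at least
$$D\big[(p/2-2\gamma)(x_0+y_0-2x_0y_0)-x_0y_0\big]\ge\frac{pD}{4}(x_0+y_0).$$
Among the other profiles, those involving $l$ contribute $\Delta$ per unit of mass. The profile $(g,l^-)$ contributes at least $0.89\Delta$ per unit, and the rest contribute zero. Since $pD/4\ge\Delta$,

$$d-D\ge\max\Big\{\frac{pD}{4}(x_0+y_0),\ \Delta(1-XY),\ 0.89\Delta(1-w)\Big\}-o(1).\tag{A.8}$$

**Step 5: The escape cost.** I claim that every $E$ in the core satisfies

$$\Gamma(E)\ge\big(\tfrac32-O(\delta)\big)\Delta-o(1).\tag{A.9}$$

Follow a path from near $E$ until one of the inequalities defining $\Omega$ first binds. By (5), its cost is at least the terminal value of $d-D$, plus $\int R\,dt$, less $o(1)$. There are three cases.

*The bound on $d$, $x_0$, or $y_0$ binds.* The cost is at least $2\Delta-o(1)$, by (A.8) and $p^2D/32>2\Delta$.

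*The path reaches $w=\delta$.* After the last time at which $w=1-\delta$, the function $\psi(w)$ is bounded away from zero. So $R\ge(0.89-o(1))\Delta\psi(w)$ on this part of the path. Since $\dot w\ge-w$,
$$\int R\,dt\ge(0.89-o(1))\Delta\int_\delta^{1-\delta}\frac{\psi(s)}s\,ds\ge0.89\Delta(\log2-2\delta)-o(1).$$
Add (A.8) and use $0.89(1+\log2)>3/2$.

*The path reaches $XY=\delta$.* Define
$$\Psi(s)=\frac1s\int_0^s\psi,\qquad Q=Y\Psi(X)+X\Psi(Y).$$
Explicitly, $\Psi(s)=s/2$ for $s\le1/2$ and $\Psi(s)=1-s/2-1/(4s)$ for $s\ge1/2$. Thus $s/4\le\Psi(s)\le s/2$ and $\Psi'\ge-1/4$. It follows that $Q$ is nondecreasing in $X$ and $Y$, that $Q(1,1)=1/2$, and that $Q\le XY$. Since $\dot X\ge-X$ and $\dot Y\ge-Y$,
$$-\dot Q\le XQ_X+YQ_Y=Y\psi(X)+X\psi(Y).$$
After the last time at which $Q=1/2-\delta$, the right side is bounded away from zero. So (A.7) gives $\int R\,dt\ge\Delta(1/2-2\delta)-o(1)$. Adding (A.8) completes the proof of (A.9).

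**Step 6: Comparing the stages.** The escape cost is positive. So from any $E$ in the core, the pure equilibrium supplied by Lemma 3.3(iii) lies in $\Omega$. It must be $(g_k,h_k)$ or $H_k$, and moving from the first to the second is free. By (2), $W(E)\ge W(H_k)$.

Fix $\zeta>0$. Choose $\delta$ small and then $M$ large, so that all the errors in (A.3) and (A.9) are at most $\zeta$. The state $\theta^0$ lies outside the first well, and $H_k$ lies outside well $k+1$. By (3),
$$W(H_1)+\tfrac32\Delta_1\le W(\theta^0)+3+\zeta,$$
$$W(H_{k+1})+\tfrac32\Delta_{k+1}\le W(H_k)+\tfrac32\Delta_k+2\zeta.$$
Since $\Delta_n\ge10$, these inequalities give $W(\theta^0)\ge12-2n\zeta$. This is positive for small $\zeta$, and Lemma 3.1 applies. ∎

### A.4. THE VALLEY

*Proof (Theorem 5.2).* In this proof all implied constants are absolute, and $o(\cdot)$ refers to $p\to0$. Let $\gamma=c_0p$, where the small constant $c_0$ is fixed in Step 2. Let $n$ be the least odd integer with $(1+\gamma)^{-n}\le p^2$, and put
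$$D_k=(1+\gamma)^{k-n}\quad(0\le k\le n),\qquad L=\lceil p^{-1/4}\rceil.$$

**Step 1: A game among groups.** For each *level* $\ell=0,\dots,L$, divide $\{0,\dots,n\}$ into consecutive *groups* of size $(\ell+1)^2$, the last possibly shorter. The groups of level 0 are identified with the indices $k$. The others are called *auxiliary*. A group $v$ with first index $k$ has nominal depth $t_v=D_k$.

Give level $\ell$ a mass $\lambda_\ell$ proportional to $(\ell+1)^{-4}$, with total mass one. Then
$$\lambda_\ell\ge0.9(\ell+1)^{-4},\qquad\sum_\ell\lambda_\ell(\ell+1)^2\le2.$$
Let $m^k$ be the distribution which, for each $\ell$, puts mass $\lambda_\ell$ on the group of level $\ell$ containing $k$. A group is *active in window $k$* if it has positive mass under $m^k$ or $m^{k+1}$. Such a group, of level $\ell$, satisfies

$$(1-\gamma(\ell+1)^2)D_k\le t_v\le D_{k+1}.\tag{A.10}$$

In particular $t_v\ge0.9D_k$ when $p$ is small.

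Define symmetric payoffs $B$ on pairs of groups which are active in a common window, in the following order.

1. For auxiliary groups $v,w$, put $B_{vw}=-\max(t_v,t_w)$.
2. For an auxiliary group $v$ active in window $k-1$ or $k$, choose $B_{vk}$ so that $(Bm^k)_v=-D_k$. Then choose $B_{kk}$ so that $(Bm^k)_k=-D_k$.
3. If $e$ and $o$ are the even and odd members of $\{k,k+1\}$, choose $B_{eo}$ so that $(Bm^o)_e=-D_o$.

Each equation has one unknown, with coefficient $\lambda_0\ge0.9$. In the equation for $B_{vk}$, the known entry of level $\ell$ is within $\gamma(\ell+1)^2D_k$ of $-D_k$. Hence $B_{vk}=-D_k+O(\gamma D_k)$. The same estimate then follows for $B_{kk}$ and $B_{eo}$. So for all groups active in window $k$,

$$B_{vw}=-\max(t_v,t_w)+O(\gamma D_k).\tag{A.11}$$

Within a window, write $m=z_0m^o+(1-z_0)m^e$. Let $Z_0(v)=1/\lambda_0$ if $v$ is an odd group of level 0, and $Z_0(v)=0$ otherwise. Thus $Z_0\cdot m=z_0$.

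All active groups earn $-D_o$ against $m^o$, and all except $o$ earn $-D_e$ against $m^e$. By symmetry $(m^o)^{\mathsf T}Bm^e=-D_o$, which determines the remaining payoff. For active $v$ we find

$$(Bm)_v=-z_0D_o-(1-z_0)D_e+\pi_0Z_0(v),\qquad\pi_0=(1-z_0)(D_e-D_o).\tag{A.12}$$

Consequently $|\pi_0|\le\gamma D_k$, and

$$m^{\mathsf T}Bm=-D_o+(1-z_0)^2(D_o-D_e)\ge-D_{k+1}.\tag{A.13}$$

**Step 2: The valley actions.** Each group of level 0 is a single action. Each auxiliary group is split into eight actions $i$, labeled by a *bit* $b_i\in\{0,1\}$, a *branch* $\omega_i\in\{\pm1\}$, and a *sign* $\chi_i\in\{\pm1\}$. Actions inherit the level, nominal depth, payoffs $B$, and value of $Z_0$ of their groups. I call all of these *valley actions*. Their number is at most
$$n+1+8\sum_{\ell=1}^L\Big(\frac n{(\ell+1)^2}+1\Big)=O(n+L).$$

For $\ell\ge1$, put $Z_\ell(j)=b_j/\lambda_\ell$ if $j$ has level $\ell$, and $Z_\ell(j)=0$ otherwise. The two affine branches of the tent map $z\mapsto1-|2z-1|$ are
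$$f_\omega(z)=1+\omega(2z-1),\qquad\omega=\pm1.$$
Let $C_1=\sup_\ell 2\cdot2^{-\ell}(\ell+1)^8$. For $i$ of level $\ell\ge1$, set
$$F_{ij}=C_1\gamma\,\lambda_\ell\,\chi_it_i\,\big[Z_\ell(j)-f_{\omega_i}(Z_{\ell-1}(j))\big].$$
Set $F_{ij}=0$ for $i$ of level 0. Then $|F_{ij}|\le5C_1\gamma t_i$.

For valley actions which are active in a common window, define
$$A_{ij}=B_{ij}+F_{ij}+F_{ji}.$$
For other pairs of valley actions put $A_{ij}=-2$. Finally, put $A_{00}=0$ and $A_{i0}=A_{0i}=-(1+p/2)t_i$.

By (A.11), we can fix $c_0\le1/10$ so that $|A_{ij}+\max(t_i,t_j)|\le pD_k/10$ in window $k$. Together with (A.10), this verifies (9) for valley actions. It also shows that their payoffs lie in $[-2,0]$.

**Step 3: A chain of approximate equilibria.** Divide each window, parametrized by $z_0\in[0,1]$, into $2^L$ equal closed intervals. Let $z_\ell$ be the $\ell$-th iterate of the tent map at $z_0$. On each interval there are fixed branches $\omega^1,\dots,\omega^L$ with $z_\ell=f_{\omega^\ell}(z_{\ell-1})$. Starting from (A.12), define
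$$\pi_\ell=\omega^\ell\pi_{\ell-1}/2.$$

To an interval and one of its endpoints, associate a mixed action $x$ as follows. Its group masses are $m$. At level $\ell\ge1$ it uses only the branch $\omega^\ell$. The bit equals one with probability $z_\ell$, so that $Z_\ell\cdot x=z_\ell$. The sign is drawn independently, with its mean chosen so that
$$C_1\gamma\lambda_\ell\sum_{i\text{ of level }\ell}x_i\chi_it_i=\pi_\ell.$$
This is feasible because $|\pi_\ell|\le2^{-\ell}\gamma D_k\le0.9\,C_1\gamma\lambda_\ell^2D_k$.

Call an active action $j$ *valid* if it has level 0, or if it has level $\ell\ge1$ and $z_\ell=f_{\omega_j}(z_{\ell-1})$. The support of $x$ consists of valid actions. For a valid action $(Fx)_j=0$, and hence

$$(Ax)_j=\text{const}+\pi_0Z_0(j)+\sum_{\ell=1}^L\pi_\ell\big[Z_\ell(j)-2\omega^\ell Z_{\ell-1}(j)\big]=\text{const}+\pi_LZ_L(j),$$

where the constant does not depend on $j$. Thus all valid actions earn within
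$$r=2^{-L}/\lambda_L$$
of $x^{\mathsf T}Ax$.

Since $Fx$ vanishes on the support of $x$, (A.13) gives $x^{\mathsf T}Ax=m^{\mathsf T}Bm\ge-D_{k+1}\ge-1$. By (A.10), action 0 earns at most $-(1+p/2)(1-2\gamma)D_k\le-D_{k+1}$.

List these mixed actions in order as $x^0,\dots,x^m$, moving from index 0 to index $n$ and taking both endpoints of every interval. There are $2n2^L$ of them. Let $U_s$ be the union of the supports of $x^s$ and $x^{s+1}$.

Two successive terms either belong to one interval, or belong to the common endpoint of adjacent intervals. In the second case they have the same group masses and the same values $z_\ell$. In both cases every action of $U_s$ is valid at both terms. We have shown:

> **(P)** Against $x\in\{x^s,x^{s+1}\}$, each action of $U_s$ earns within $r$ of $x^{\mathsf T}Ax\ge-1$, and action 0 earns at most $x^{\mathsf T}Ax$.

At the last term, $(x^m)^{\mathsf T}Ax^m=-1$.

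**Step 4: Completing the game.** Add an action $\tau$, and a *blocker* $i^*$ for each valley action $i$. The total number of actions is $N=O(p^{-1}\log(1/p))$. With $M=2N/r^2$, define symmetrically
$$A_{\tau\tau}=-1+p/10,\qquad A_{\tau0}=-(1+p/2),\qquad A_{i^*i}=-2-M.$$
Put $A_{\tau i}=A_{i\tau}=-1$ for $i$ in the support of $x^m$. Set all remaining entries equal to $-2$. Condition (9) holds for all the new pairs, so $\theta^0$ is $p$-dominant.

If $y_\tau\ge1-p/60$, then $\tau$ beats every other action by at least $y_\tau p/10-2(1-y_\tau)\ge p/20$. By (4),

$$W(\theta^0)\ge\frac{p^3}{96000}-V(\theta^0,\theta^\tau).\tag{A.14}$$

**Step 5: Traveling down the valley.** Write $x[U]$ for the mixture which puts weight $1-r^2$ on $x$, and spreads weight $r^2$ uniformly over the blockers of the valley actions outside $U$.

Take $x\in\{x^s,x^{s+1}\}$ and consider payoffs against $x[U_s]$. All blockers, and all valley actions outside $U_s$, earn at most $-2$. Every other action $j$ earns $(1-r^2)(Ax)_j-2r^2$. Since $(Ax)_\tau\le-1$, property (P) shows that each action of $U_s$ has regret at most $2r$.

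Starting at $\theta^0$, let both players use the controls
$$x^0[U_0],\ x^1[U_0],\ x^1[U_1],\ x^2[U_1],\ \dots,\ x^m[U_{m-1}],\ e_\tau$$
in turn. Each is used for the time $T$ given by $2(M+2)e^{-T}=r$, so that $T=O(L)$. During each leg, beliefs are within $\ell^1$ distance $2e^{-T}$ of the segment joining the previous control to the current one. This error changes regrets by at most $2r$.

Consider any leg other than the first and last. The valley actions being played have regret at most $2r$ at both ends of the segment, and so all along it by convexity. The blockers being played have total mass $r^2$. They earn $-2$ on the segment, since the actions they block have no mass there. The leg therefore costs at most
$$2T\big[(4r)^2+r^2(2+2r)^2\big]\le50Tr^2.$$
There are at most $4n2^L$ such legs, so together they cost $O(nL^92^{-L})=o(p^3)$.

On the first leg, the valley actions being played have regret at most $2D_0+2r$, and the blockers again have regret at most 2. This leg costs $O(T(p^4+r^2))=o(p^3)$.

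On the last leg, $\tau$ has regret at most $r$ at one end of the segment and zero at the other, so the cost is $O(Tr^2)$. After that, $\tau$ is a best response, and beliefs converge to $\theta^\tau$ for free.

Hence $V(\theta^0,\theta^\tau)=o(p^3)$. By (A.14) and Lemma 3.1, $\theta^0$ is rejected for all sufficiently small $p$. ∎

## REFERENCES

1. Alós-Ferrer, Carlos and Nick Netzer (2010) "The Logit-Response Dynamics," *Games and Economic Behavior*, 68, 413-427.
2. Aubin, Jean-Pierre and Arrigo Cellina (1984) *Differential Inclusions*, Springer-Verlag, Berlin.
3. Aurell, Alexander and Gustav Karreskog (2020) "Stochastic Stability of a Recency Weighted Sampling Dynamic," arXiv:2009.12910.
4. Blume, Lawrence E. (1993) "The Statistical Mechanics of Strategic Interaction," *Games and Economic Behavior*, 5, 387-424.
5. Blume, Lawrence E. (1997) "Population Games," in *The Economy as an Evolving Complex System II* (W.B. Arthur, S.N. Durlauf, and D.A. Lane, eds.), Addison-Wesley.
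6. Dokumacı, Emin and William H. Sandholm (2011) "Large Deviations and Multinomial Probit Choice," *Journal of Economic Theory*, 146, 2151-2158.
7. Ellison, Glenn (2000) "Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution," *Review of Economic Studies*, 67, 17-45.
8. Freidlin, M.I. and A.D. Wentzell (1998) *Random Perturbations of Dynamical Systems*, Second Edition, Springer-Verlag, New York.
9. Hwang, Sung-Ha and Luc Rey-Bellet (2018) "Positive Feedback in Coordination Games: Stochastic Evolutionary Dynamics and the Logit Choice Rule," arXiv:1701.04870.
10. Klee, Victor and George J. Minty (1972) "How Good Is the Simplex Algorithm?" in *Inequalities III* (O. Shisha, ed.), Academic Press, 159-175.
11. Maruta, Toshimasa (1997) "On the Relationship between Risk-Dominance and Stochastic Stability," *Games and Economic Behavior*, 19, 221-234.
12. Morris, Stephen, Rafael Rob, and Hyun Song Shin (1995) "p-Dominance and Belief Potential," *Econometrica*, 63, 145-157.
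13. Peski, Marcin (2010) "Generalized Risk-Dominance and Asymmetric Dynamics," *Journal of Economic Theory*, 145, 216-248.
14. Sandholm, William H. and Mathias Staudigl (2016) "Large Deviations and Stochastic Stability in the Small Noise Double Limit," *Theoretical Economics*, 11, 279-355.
15. Williams, Noah (2018) "Stochastic Stability in Discounted Stochastic Fictitious Play," manuscript, University of Wisconsin-Madison.
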